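# A Sharp Regularization Threshold for Learning Multiple Neurons under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether efficient distributionally robust learning extends from one neuron to a layer of neurons. Li, Karmalkar, Diakonikolas and Diakonikolas learn a single neuron to error $O(\mathrm{OPT})+\epsilon$ under $\chi^2$-penalized shifts. They assume that the worst-case (target) distribution is well behaved and that the penalty satisfies $\nu\ge C\sqrt{\mathrm{OPT}_{(2)}+\epsilon}$, where $\mathrm{OPT}_{(2)}$ is the second moment of the optimal loss. We show that for networks this condition marks a computational phase transition, with critical constant $C=1/2$.

Suppose that the target has standard Gaussian covariates. Above the threshold, every Lipschitz network can be learned to error $\mathrm{OPT}+\epsilon$ in time polynomial in the dimension. Below it, every constant-factor approximation has statistical query complexity $\exp(k^{\Omega(1)})$ at width $k$. This holds for improper learners, for positive sums of ReLUs with orthogonal weights, and for shifts of arbitrarily small size $\rho$. The lower bound forces an extra error $\Omega(\rho/\log(1/\rho))$, and we match it with an efficient algorithm.

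## 1 Introduction

A single neuron can be fitted to adversarially labeled data within a constant factor of the optimal square loss, under mild conditions on the covariates [DGKKS20, WZDD23]. Li, Karmalkar, Diakonikolas and Diakonikolas [LKDD24] carried this guarantee over to distributionally robust optimization (DRO). Their learner samples a *reference* distribution $p_0$ and is evaluated on a worst-case reweighting $p^*$, the *target* distribution. Their structural assumptions concern only the target. In addition, they require a large penalty on reweighting.

They leave the case of several neurons open, and there are reasons to expect a positive answer. Positive sums of ReLUs are learnable under Gaussian covariates [DKKZ20, Zhe26]. In a related group model, the condition on the penalty has been removed for one neuron [CLKD26]. We therefore ask:

> *If a network is easy to learn on the target distribution, can it be learned efficiently from the reference distribution?*

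We show that the answer depends on the penalty, and we locate the point where it changes. Further related work appears in Appendix A.

### 1.1 Problem Setup

Let $\sigma(t)=\max\{t,0\}$. Our lower bound concerns the following class, whose members are all $1$-Lipschitz.

**Definition 1.1 (Orthogonal ReLU Networks).** The class $\mathcal F_k$ consists of the functions
$$f(x)=c+\sum_{j=0}^k\sigma(w_j\cdot x-t_j)$$
on $\mathbb R^d$ with pairwise orthogonal $w_j$, with $\sum_j\|w_j\|_2^2\le1$, and with $|c|,|t_j|\le k$.

The objective is that of [LKDD24].

**Definition 1.2 (Loss, Risk, and OPT).** Given a penalty $\nu>0$, let $\ell_f(x,y)=(f(x)-y)^2$ and
$$R(f)=\sup_{p\ll p_0}\big\{\mathbb E_p\ell_f-\nu\chi^2(p,p_0)\big\}.$$
Let $f^*$ minimize $R$ over the class, and let $p^*$ attain the supremum for $f^*$. We assume $\ell_{f^*}\in L^2(p_0)$ and put
$$\mathrm{OPT}=\mathbb E_{p^*}\ell_{f^*},\qquad \mathrm{OPT}_{(2)}=\mathbb E_{p^*}\ell_{f^*}^2,\qquad \theta=\frac{\mathbb E_{p_0}\ell_{f^*}}{2\nu}.$$

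**Problem 1.3 (Learning a Network under Distributional Shifts).** Given access to $p_0$, output a function $\hat f$, not necessarily a network, such that $\mathbb E_{p^*}\ell_{\hat f}\le C\,\mathrm{OPT}+\epsilon$ with probability at least $2/3$.

Approximating the risk is at least as hard as this problem. Indeed, taking $p=p^*$ in the definition of $R(\hat f)$ gives
$$\mathbb E_{p^*}\ell_{\hat f}-\mathrm{OPT}\le R(\hat f)-R(f^*).\tag{1}$$

### 1.2 Main Results

Our main result is a lower bound for statistical query (SQ) algorithms.

**Theorem 1.4 (Main Theorem, Informal; see Theorem 3.1).** Fix any $\theta>1$, any $\rho\in(0,1]$, and an arbitrarily small value of $\mathrm{OPT}$. Let $\log^8d\le k\le d/2$. There are instances for $\mathcal F_k$ with exactly Gaussian target covariates and $\chi^2(p^*,p_0)\le\rho$ on which reaching target loss
$$\mathrm{OPT}+c\rho/\log(2/\rho)$$
requires $\exp(\Omega(\sqrt d))$ queries or tolerance $\exp(-\Omega(k^{1/7}))$. Here $c>0$ is an absolute constant.

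Thus no constant factor is attainable by an efficient SQ algorithm. With samples from $p^*$ these instances would be trivial, since the mean label identifies a near-optimal predictor.

The next theorem shows that the threshold $\theta=1$ and the order of the extra error are both optimal, and that the obstacle is computational.

**Theorem 1.5 (Upper Bounds, Informal; see Appendices B and C).** Suppose that $f^*$ is $1$-Lipschitz and the target covariates are Gaussian. Regard all parameters other than $d$ and $k$ as fixed.

1. If $\theta<1$, then risk $R(f^*)+\epsilon$ and target loss $\mathrm{OPT}+\epsilon$ are attainable in polynomial time.
2. For every $\theta$, if $\mathrm{OPT}$ and $\rho\ge\chi^2(p^*,p_0)$ are small, then target loss $O(\mathrm{OPT}+\rho/\log(1/\rho))$ is attainable in polynomial time.
3. For every $\theta$, if $\mathrm{OPT}$ is small and $f^*\in\mathcal F_k$, then target loss $O(\mathrm{OPT}+\epsilon)$ is attainable from polynomially many samples with unlimited computation.

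These results determine the best constant in the hypothesis $\nu\ge C\sqrt{\mathrm{OPT}_{(2)}+\epsilon}$ of [LKDD24, Theorem 3.1], once that hypothesis is applied to networks with Gaussian targets. Since
$$\mathbb E_{p_0}\ell_{f^*}\le R(f^*)\le\mathrm{OPT}\le\sqrt{\mathrm{OPT}_{(2)}},$$
any $C>1/2$ gives $\theta\le1/(2C)<1$. For any $C<1/2$, the hard instances satisfy the hypothesis when $\theta-1$, $\rho$ and $\epsilon$ are small enough.

The Gaussian assumption in part 1 cannot be replaced by the margin and tail assumptions of [LKDD24]. Under those assumptions the problem is hard however large $\nu$ is (Corollary 3.7).

### 1.3 Technical Overview

**Examples That the Target Ignores.** When $\theta>1$, the target gives weight zero to examples that $f^*$ fits very well. We use such examples to make the target computationally unidentifiable. The data look like a mixture of two noisy regression models, $g_0=0$ and a single neuron $g_1$. For a secret bit $b$, the examples from $g_b$ form the target. The optimal network fits all remaining examples almost perfectly.

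**Steering a Network Undetectably.** The network is $g_b$ plus $k$ small neurons in secret directions. On Gaussian inputs their centered sum is negligible. We tilt the distribution in each secret direction so that low-degree moments are preserved but the mean of the ReLU moves. These movements add up linearly in $k$, while the fluctuations grow as $\sqrt k$. We can therefore steer the network to a prescribed label. Moment matching in hidden directions comes from [DKS17], and its use in many orthogonal directions from [BPR18].

**Keeping the Target Exactly Gaussian.** The main difficulty is that $p^*$ is determined by the exact risk minimizer. To certify that minimizer, we make the target labels symmetric about the *whole* network. These labels then depend on the small neurons, and this dependence must be cancelled to superpolynomial accuracy.

We first draw labels independently of the secret directions. We then keep an example unchanged if its label happens to agree with *noisy copies* of the neuron outputs, and steer it otherwise. The tilt preserves the law of the noisy copies, so selecting and steering do not interfere.

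## 2 Preliminaries

**Notation.** We write $\mathcal N$ for standard Gaussian measure, $\varphi$ for its univariate density, and $Z$ for a standard Gaussian variable. The norm $\|g\|$ of a function is taken in $L^2(\mathcal N)$. The length of a set $I\subset\mathbb R$ is $|I|$, and $[r]_A$ denotes $r$ clipped to $[-A,A]$. Inequalities between measures hold setwise. Logarithms are natural.

### 2.1 Distributional Assumptions

**Assumption 2.1 (Gaussian Target).** The $x$-marginal of $p^*$ is $\mathcal N$.

**Assumption 2.2 (Label Moments).** $\mathbb E_{p_0}y^6\le M$ for a known $M\ge1$.

The second assumption replaces the bound on the labels in [LKDD24].

### 2.2 Auxiliary Facts

An SQ algorithm [Kea98] with tolerance $\tau$ adaptively submits functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$. For each one it receives an adversarially chosen number within $\tau$ of $\mathbb E_{p_0}\phi$.

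The following description of the target is standard; see [DN21] and [LKDD24, Appendix C.1].

**Fact 2.3 (Worst-Case Distribution).** Let $\ell_f\in L^2(p_0)$. For every real $\eta$,
$$R(f)\le\eta+\nu+\mathbb E_{p_0}(\ell_f-\eta)_+^2/(4\nu).$$
Equality holds for the $\eta$ that solves $\mathbb E_{p_0}(\ell_f-\eta)_+=2\nu$. The unique worst-case distribution has density $q=(\ell_f-\eta)_+/(2\nu)$ relative to $p_0$. This $\eta$ is at least $\mathbb E_{p_0}\ell_f-2\nu$, with equality if $\mathbb E_{p_0}\ell_f\le2\nu$.

*Proof.* The objective at a density $q$ equals $\eta+\nu+\mathbb E_{p_0}[q(\ell_f-\eta)-\nu q^2]$. Maximize pointwise over $q\ge0$. The last claim follows from $(\ell_f-\eta)_+\ge\ell_f-\eta$, which is an equality for $\eta\le0$. ∎

**Fact 2.4 (Gaussian Analysis [OD14, Gro75]).**

1. If $h\in L^2(\mathcal N)$ is univariate and orthogonal to all polynomials of degree below $m$, then $|\mathbb E_{\mathcal N}[h(v\cdot x)h(v'\cdot x)]|\le|v\cdot v'|^m\|h\|^2$ for unit vectors $v,v'$.
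2. If $g^{=j}$ is the degree-$j$ Hermite part of $g$, then $\mathbb E_{\mathcal N}\|\nabla g\|_2^2=\sum_jj\|g^{=j}\|^2$.
3. $\mathbb E_{\mathcal N}[g^2\log(g^2/\|g\|^2)]\le2\,\mathbb E_{\mathcal N}\|\nabla g\|_2^2$.

## 3 Construction and Lower Bound Analysis

**Theorem 3.1 (Main Theorem).** There are absolute constants $c,M>0$ with the following property. Fix $\theta_0>1$, $\rho\in(0,1]$ and $s\in(0,1/4]$. Let $d$ be sufficiently large and let $\log^8d\le k\le d/2$. There are a penalty $\nu\ge s^2/(2\theta_0(1+\rho))$ and a family of reference distributions, each satisfying the following for the class $\mathcal F_k$.

1. Assumptions 2.1 and 2.2 hold. Under $p^*$, the residual $y-f^*(x)$ is symmetric and independent of $x$.
2. $\theta=\theta_0+o(1)$, $\ \chi^2(p^*,p_0)\le\rho$, $\ \mathrm{OPT}=s^2+o(1)$ and $\mathrm{OPT}_{(2)}=s^4+o(1)$.

Consider any SQ algorithm making at most $e^{\sqrt d/6}$ queries of tolerance at least $\exp(-ck^{1/7})$. On some member of the family, with probability at least $1/2-o(1)$, its output satisfies
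$$R(\hat f)-R(f^*)\ \ge\ \mathbb E_{p^*}\ell_{\hat f}-\mathrm{OPT}\ =\ \|\hat f-f^*\|^2\ \ge\ \frac{c\rho}{\log(2/\rho)}.$$
For $\rho=1$, all thresholds $t_j$ of the optimal networks are zero.

**Organization.** Section 3.1 constructs the instances. Section 3.2 identifies their risk minimizers and targets. Section 3.3 shows that they are indistinguishable from one fixed distribution, and Section 3.4 completes the proof.

Throughout this section, $o(1)$ refers to $d\to\infty$ and $\Omega(\cdot)$ hides absolute constants. Set
$$L=k^{1/7},\qquad a=\frac1{L\sqrt k},\qquad \Delta=L^{-1/2},\qquad \mu=\mathbb E\,\sigma(Z).$$
Let $m$ be the largest even integer at most $L/\log d$. The assumption on $k$ gives $m\to\infty$.

### 3.1 The Hard Instances

We first need a perturbation that a ReLU detects and low-degree polynomials do not. It comes from the classical extremal function of $L^1$ polynomial approximation [DL93].

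**Lemma 3.2 (Tilting Function).** There is $h:\mathbb R\to[-1,1]$, supported on $[-1,1]$, such that $\mathbb E[h(Z)Z^i]=0$ for $0\le i<m$ and $\mathbb E[h(Z)\sigma(Z)]\ge1/(9m^2)$.

*Proof.* Let $N=m+1$, and define $h_0(\cos\psi)=\operatorname{sign}\sin(N\psi)$ for $\psi\in[0,\pi]$. The sine series of $\operatorname{sign}\sin(N\psi)$ contains only frequencies divisible by $N$. For $i<m$, the function $\cos^i\psi\sin\psi$ is a sine polynomial of degree at most $m$. Hence $\int_{-1}^1h_0(z)z^i\,dz=0$.

Integrating between consecutive sign changes and summing the Dirichlet kernel gives
$$\int_0^1h_0(z)z\,dz=\frac14\Big[1+2\sum_{j=1}^{m/2}(-1)^j\cos\frac{2\pi j}N+(-1)^{m/2}\Big]=\frac{(-1)^{m/2}}4\Big(1-\sec\frac\pi N\Big).$$
This has absolute value at least $\pi^2/(8N^2)$. Take $h=\pm h_0\,\varphi(1)/\varphi$ on $[-1,1]$, with the sign that makes the correlation positive. The bound follows from $\varphi(1)\pi^2/8\ge1/4$ and $N\le3m/2$. ∎

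Put $\kappa=\frac12\mathbb E[h(Z)\sigma(Z)]$. For large $d$,
$$ak\kappa\ge L^{5/2}/(18m^2)\ge\sqrt L.\tag{2}$$

**The networks.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Choose $t\ge0$ with $\Pr[Z>t]=\rho/2$, and let
$$g_0=0,\qquad g_1(x_0)=\tfrac12\sigma(x_0-t).$$
Standard Gaussian tail estimates give $\Pr[Z>t+1/(1+t)]=\Omega(\rho)$ and $(1+t)^2=O(\log(2/\rho))$. Therefore
$$\|g_1\|^2=\Omega\big(\rho/\log(2/\rho)\big).\tag{3}$$
The secret consists of a bit $b$ and an orthonormal tuple $V=(v_1,\dots,v_k)$ in $\mathbb R^{d-1}$. With $z_j=v_j\cdot x'$, define
$$f_{b,V}(x)=g_b(x_0)+a\sum_{j=1}^k(\sigma(z_j)-\mu).$$
Since $a^2k=L^{-2}$, we have $f_{b,V}\in\mathcal F_k$ and $\|f_{b,V}-g_b\|\le1/L$.

**The null distribution.** Let $I=\{r:s\le|r|\le s+\sqrt\Delta\}$ and $J=I+[-\Delta,\Delta]$. Under $p_\varnothing$, the pair $(x_0,y)$ has density
$$\Gamma^{-1}\varphi(x_0)\,\mathbb 1\{y\in J\cup(g_1(x_0)+J)\},$$
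where $\Gamma$ is the normalizing constant, and $x'$ is an independent standard Gaussian. This distribution does not depend on $(b,V)$.

We have $|J|\le\Gamma\le(1+\rho/2)|J|$ and $|J|=(1+2\sqrt\Delta)|I|$. Thus $x_0$ has density at most $2\varphi$, and $\lambda:=|I|/\Gamma$ satisfies
$$1/\lambda\le1+\rho/2+o(1),\qquad 1-\lambda\ge L^{-1/4}.\tag{4}$$

**Noisy copies.** Extend $p_\varnothing$ to a measure $P$ by adding independent variables $\zeta_1,\dots,\zeta_k$, uniform on $[-2,2]$. Define
$$o_j=\sigma(z_j)+\zeta_j,\qquad O=a\sum_j(o_j-\mu),\qquad u_j=h(z_j)\mathbb 1\{|o_j|\le1\}.$$
If $h(z_j)\ne0$, then $\sigma(z_j)\in[0,1]$, so the conditional density of $o_j$ equals $1/4$ throughout $[-1,1]$. Let $F$ depend on $\zeta_j$ only through $o_j$, and arbitrarily on the other variables. Then
$$\mathbb E_P[u_jF(o_j)]=\tfrac12\,\mathbb E[h(z_j)F(o')],\tag{5}$$
where $o'$ is uniform on $[-1,1]$ and independent of everything else. In particular, $\mathbb E_P[u_j\mid o_j]=0$.

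**Selecting and steering.** Define
$$\mathcal E=\{y-g_b(x_0)-O\in I\},\qquad \omega=\Big[\frac{y-g_b(x_0)}{ak\kappa}\Big]_1,\qquad T=\omega\,\mathbb 1_{\mathcal E^c},$$
and the two measures
$$\widetilde P=\prod_{j=1}^k(1+Tu_j)\cdot P,\qquad P^\omega=\prod_{j=1}^k(1+\omega u_j)\cdot P.$$
Conditionally on $(x_0,y,o_1,\dots,o_k)$, the quantities $T$ and $\omega$ are fixed, and the $u_j$ are independent and centered under $P$. Since $|T|,|\omega|,|u_j|\le1$, both measures are probability measures, and both preserve the law of $(x_0,y)$. The measure $\widetilde P$ equals $P$ on $\mathcal E$ and equals $P^\omega$ on $\mathcal E^c$. We use the same symbols for the induced laws of $(x,y)$.

Finally, let $G$ be the law of $(x,f_{b,V}(x)+r)$, where $x\sim\mathcal N$ and
$$r=\xi+a\sum_j\zeta_j.$$
Here $x$, $\xi$ and $\zeta$ are independent, $\xi$ is uniform on $I$, and $\zeta$ is conditioned on $|a\sum_j\zeta_j|\le\Delta$. Thus $r$ is symmetric, is independent of $x$, and satisfies $|r|=s+o(1)$ surely.

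**Lemma 3.3 (The Reference Distribution).** There is a distribution $B$ supported on $\{|y-f_{b,V}(x)|\le\Delta\}$ such that $(1-\lambda)B\le2P^\omega$ and
$$p_{b,V}:=\lambda G+(1-\lambda)B$$
is within $e^{-\Omega(L)}$ of $\widetilde P$ in total variation.

*Proof.* Note that $\Delta/(a\sqrt k)=\sqrt L$. So if $k$ independent variables are subgaussian with an absolute constant, then $a$ times their sum is within $\Delta$ of its mean, except with probability $e^{-\Omega(L)}$.

*The part on $\mathcal E$.* Change variables from $y$ to $\xi=y-g_b(x_0)-O$, so that
$$y=f_{b,V}(x)+\xi+a\sum_j\zeta_j.$$
The restriction of $P$ to $\mathcal E$ is $\lambda$ times the product law of $(x,\zeta,\xi)$, with $x\sim\mathcal N$ and $\xi$ uniform on $I$, restricted to the event $y\in J\cup(g_1(x_0)+J)$. That event holds whenever $|O|\le\Delta$. Under the product law, both $|O|\le\Delta$ and $|a\sum_j\zeta_j|\le\Delta$ hold except with probability $e^{-\Omega(L)}$. Hence this part of $\widetilde P$ is within $e^{-\Omega(L)}$ of $\lambda G$.

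*The part on $\mathcal E^c$.* This part is dominated by $P^\omega$. By the preceding paragraph, its mass is $1-\lambda\pm e^{-\Omega(L)}$. Under $P^\omega$, conditionally on $(x_0,y)$, the $z_j$ are independent with density $(1+\omega h/2)\varphi\le2\varphi$, by (5). So the conditional mean of $f_{b,V}(x)$ is $g_b(x_0)+ak\kappa\omega$.

This mean equals $y$ unless $\omega$ was clipped. Since $|y-g_b(x_0)|\le g_1(x_0)+1$, inequality (2) shows that clipping has probability $e^{-\Omega(L)}$. Therefore $|y-f_{b,V}(x)|\le\Delta$ except on mass $e^{-\Omega(L)}$.

Discard that mass and rescale the rest to total mass $1-\lambda$. This defines $(1-\lambda)B$. The rescaling moves mass $e^{-\Omega(L)}$, and by (4) its factor is at most $2$. ∎

The family in Theorem 3.1 is $\{p_{b,V}\}$, with the common penalty
$$\nu=\lambda s^2/(2\theta_0).$$
The stated lower bound on $\nu$ follows from (4).

### 3.2 The Target Distribution

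**Lemma 3.4 (Saddle Point).** Let $p_0=p_{b,V}$. Then $f^*=f_{b,V}$, properties 1 and 2 of Theorem 3.1 hold, and every measurable $g$ satisfies
$$R(g)-R(f^*)\ge\mathbb E_{p^*}\ell_g-\mathrm{OPT}=\|g-f^*\|^2.$$

*Proof.* Write $f=f_{b,V}$. Its loss is $r^2=s^2+o(1)$ under $G$ and at most $\Delta^2$ under $B$. Thus $\mathbb E_{p_0}\ell_f=\lambda s^2+o(1)$. The level $\eta$ in Fact 2.3 satisfies
$$\eta\ge\lambda s^2(1-1/\theta_0)+o(1)>\Delta^2.$$
So the worst-case distribution $p$ for $f$ gives no weight to the component $B$. It is obtained by reweighting $G$ in proportion to $(r^2-\eta)_+$, which is an even function of $r$ alone. Under $p$, therefore, $x\sim\mathcal N$, and $r$ is still symmetric and independent of $x$.

It follows that $\mathbb E_p\ell_g=\mathbb E_p\ell_f+\|g-f\|^2$, and hence
$$R(g)\ge\mathbb E_p\ell_g-\nu\chi^2(p,p_0)=R(f)+\|g-f\|^2.$$
Thus $f$ is the unique continuous minimizer of $R$, and $p^*=p$. This gives the claimed values of $\theta$, $\mathrm{OPT}$ and $\mathrm{OPT}_{(2)}$.

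The density $q=(r^2-\eta)_+/(2\nu)$ varies by $o(1)$ on the support of $G$, and $\lambda\,\mathbb E_Gq=1$. So $q=1/\lambda+o(1)$ there. By (4),
$$\chi^2(p^*,p_0)=\mathbb E_{p^*}q-1\le\rho/2+o(1)\le\rho.$$
Finally, $p_0\le G+2P^\omega$, and $y$ is subgaussian with an absolute constant under both measures. This proves Assumption 2.2. ∎

### 3.3 Indistinguishability

The first lemma is the usual correlation argument for one hidden direction [FGRVX17, DKS17].

**Lemma 3.5 (One Hidden Direction).** Let $n\ge d/2$ and $F:\mathbb R^n\to[-1,1]$. For a uniformly random unit vector $v$,
$$\Pr_v\Big[\big|\mathbb E_{X\sim\mathcal N}[F(X)h(v\cdot X)]\big|>\sqrt2\,d^{-m/8}\Big]\le4d^{m/4}e^{-\sqrt d/4}.$$

*Proof.* Let $A$ be the set of $v$ for which the expectation exceeds $\sqrt2d^{-m/8}$. Suppose that $v^1,\dots,v^N\in A$ have pairwise inner products at most $d^{-1/4}$ in absolute value. Cauchy–Schwarz and Fact 2.4(1) give
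$$2N^2d^{-m/4}\le\Big\|\sum_ih(v^i\cdot X)\Big\|^2\le N+N^2d^{-m/4}.$$
So $N\le d^{m/4}$. For a maximal such collection, the sets $\{v:|v\cdot v^i|>d^{-1/4}\}$ cover $A$. Each has measure at most $2e^{-n/(2\sqrt d)}\le2e^{-\sqrt d/4}$. Apply the same argument to $-F$. ∎

**Lemma 3.6 (All Hidden Directions).** Fix $b$ and a query $\phi$. With probability at least $1-e^{-\sqrt d/5}$ over a uniformly random $V$,
$$|\mathbb E_{p_{b,V}}\phi-\mathbb E_{p_\varnothing}\phi|\le e^{-\Omega(L)}.$$

*Proof.* By Lemma 3.3, it suffices to treat $\widetilde P$. Telescoping the product gives
$$\mathbb E_{\widetilde P}\phi-\mathbb E_P\phi=\sum_{j=1}^k\mathbb E_P\Big[u_j\,\phi\,T\prod_{i<j}(1+Tu_i)\Big].$$
Fix $j$ and the vectors $v_i$ with $i\ne j$. Let $X$ be the projection of $x'$ onto their orthogonal complement, which has dimension $d-k\ge d/2$. The vector $v_j$ is uniform on the unit sphere of that complement.

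Let $T'$ be $T$ with $o_j$ replaced by the independent variable $o'$. By (5), the $j$th summand equals $\frac12\mathbb E[h(v_j\cdot X)F(X)]$, where
$$F(X)=\mathbb E\Big[\phi\,T'\prod_{i<j}(1+T'u_i)\ \Big|\ X\Big].$$
The function $F$ does not depend on $v_j$. Moreover, $|F|\le1$: the product is nonnegative, and it has mean one conditionally on $X$, $x_0$, $y$, $o'$ and $(o_i)_{i\ne j}$.

Apply Lemma 3.5 and a union bound over $j$. The sum has absolute value at most $kd^{-m/8}=e^{-\Omega(L)}$, except with probability $4ke^{L/4-\sqrt d/4}\le e^{-\sqrt d/5}$. ∎

### 3.4 Proof of Main Theorem

*Proof of Theorem 3.1.* Properties 1 and 2 were proved in Lemma 3.4. For the lower bound, consider the oracle that returns $\mathbb E_{p_\varnothing}\phi$ whenever this answer is valid, and the true expectation otherwise.

Fix the randomness of the algorithm and run it with the answers $\mathbb E_{p_\varnothing}\phi$. This determines at most $e^{\sqrt d/6}$ queries and an output $\hat f$, none of which depends on $(b,V)$. Now draw $(b,V)$ uniformly. By Lemma 3.6, if $c$ is small enough, all these answers are valid with probability $1-o(1)$. In that event the actual output is $\hat f$.

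For at least one value of $b$, we have $\|\hat f-g_b\|\ge\|g_1\|/2$. So with probability at least $1/2-o(1)$,
$$\|\hat f-f_{b,V}\|\ge\|g_1\|/2-1/L\ge\|g_1\|/3.$$
Average over the randomness of the algorithm and fix a pair $(b,V)$ that attains this probability. Inequality (3) and Lemma 3.4 complete the proof. ∎

The same family rules out a direct extension of [LKDD24] to networks at large penalties. The proof is in Appendix D.

**Corollary 3.7 (Large Penalties).** Take the family above with $\rho=1$, and use any penalty $\nu\ge1$. For every risk minimizer in $\mathcal F_k$, we have $\mathrm{OPT}\le4s^2$. The target covariates are subgaussian and satisfy
$$\mathbb E_{p^*}[xx^\top\mathbb 1\{w\cdot x\ge\|w\|_2\}]\succeq cI_d\quad\text{for all }w,$$
with absolute constants. Every SQ algorithm with the resources of Theorem 3.1 has risk and target loss $\Omega(1)$ on some member of the family, with probability $1-o(1)$.

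## 4 Conclusion

For networks, a Gaussian target guarantees efficient robust learning when $2\nu$ exceeds $\mathbb E_{p_0}\ell_{f^*}$ by any fixed factor. Below that point, examples that the optimal network fits well can harm an SQ learner as much as adversarial outliers do.

Our lower bound is for SQ algorithms and needs polylogarithmic width, so it says nothing about one neuron or a constant number of neurons. Our algorithms are improper, and they run in polynomial time only at fixed accuracy. Two natural open problems are to base the lower bound on a cryptographic assumption, and to find a fully polynomial constant-factor learner above the threshold.

# Supplementary Material

**Organization.** Appendix A compares our results with earlier work. Appendix B proves part 1 of Theorem 1.5, and Appendix C proves parts 2 and 3. Appendix D proves Corollary 3.7. Below, $\Psi(x)$ is the vector of orthonormal Hermite polynomials of degree at most $D$. It has at most $(d+1)^D$ entries.

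## A Related Work

**Distributionally Robust Neurons.** The closest works are [LKDD24] and [CLKD26], both of which give algorithms for one neuron. The condition $\theta\le1$ appears in [LKDD24, Corollary C.2] as a range in which the target has a simple formula. The algorithm of [CLKD26] allows every $\nu\ge0$, but it imposes margin and tail conditions on every group.

**Learning Networks.** Positive sums of ReLUs under Gaussian covariates are studied in [DKKZ20, Zhe26]. Known Gaussian lower bounds use mixed signs [DKKZ20], a second hidden layer [CGKM22], or approximation factor one [DKPZ21]. They do not imply our lower bound, because polynomial regression learns every $1$-Lipschitz class under Gaussian covariates in polynomial time at fixed accuracy.

**Techniques.** The choice between $g_0$ and $g_1$ follows the two-point argument for Huber contamination [CGR18]. Our construction turns that statistical ambiguity into a computational one, while keeping the target exactly Gaussian. That apparently helpful changes to data can hurt is familiar from semirandom models [BS95, MPW16]. Secret control of a network's output also underlies the backdoors of [GKVZ22]. Our algorithms build on polynomial regression [KKMS08] and on outlier removal for polynomial features [DKS18, KSTV25].

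## B Learning Above the Threshold

**Theorem B.1.** Suppose that Assumptions 2.1 and 2.2 hold, that $f^*$ is $1$-Lipschitz, and that $\theta\le1-\delta$. There is an SQ algorithm that outputs $\hat f$ with
$$R(\hat f)\le R(f^*)+\epsilon,\qquad \mathbb E_{p^*}\ell_{\hat f}\le\mathrm{OPT}+\epsilon.$$
Its running time and inverse tolerance are $(2d)^{\mathrm{poly}(M,1/\epsilon,1/\delta,1/\nu)}$.

*Proof.* For $\alpha\in[0,1]$, put $\Phi_\alpha(r)=\alpha r^2+r^4/(4\nu)$. Fact 2.3 with $\eta=-2\alpha\nu$ gives
$$R(g)\le U_\alpha(g):=\nu(1-\alpha)^2+\mathbb E_{p_0}\Phi_\alpha(g(x)-y).$$
Equality holds for $g=f^*$ and $\alpha=1-\theta$. The same fact gives $dp^*/dp_0\ge\delta$, so the $x$-marginal of $p_0$ is at most $\mathcal N/\delta$.

*Clipping.* Choose $A=\mathrm{poly}(M,1/\epsilon,1/\nu)$ such that $\mathbb E_{p_0}[\Phi_1(2y)\mathbb 1\{|y|>A\}]\le\epsilon$. Let $\bar U_\alpha$ be $U_\alpha$ with $y$ replaced by $\bar y=[y]_A$. Then $R(g)\le\bar U_\alpha(g)+\epsilon$ whenever $|g|\le A$.

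Let $\bar f=[f^*]_A$. Clipping is a contraction, so $\bar U_{1-\theta}(\bar f)\le R(f^*)$. Round $1-\theta$ up to a point $\alpha$ of a grid on $[0,1]$ with mesh at most $\epsilon/(4A^2)$. Then $\bar U_\alpha(\bar f)\le R(f^*)+\epsilon$.

*A convex program.* Let $\widetilde\Phi_\alpha$ agree with $\Phi_\alpha$ on $[-2A,2A]$ and continue along its tangents outside. It is convex and $K$-Lipschitz, where $K=4A+8A^3/\nu$.

Let $H^*$ be the Hermite truncation of $\bar f$ at degree $D=\lceil K^2/(\delta\epsilon^2)\rceil$. Then $\|H^*\|\le A$, and Fact 2.4(2) gives $\|H^*-\bar f\|^2\le1/D$. Hence $\mathbb E_{p_0}|H^*-\bar f|\le\epsilon/K$.

Put $S^2=2AK(d+1)^D/(\delta\epsilon)$ and $\mathcal X=\{x:\|\Psi(x)\|_2\le S\}$. Markov's inequality gives $p_0(\mathcal X^c)\le\epsilon/(2AK)$. Minimize
$$\mathbb E_{p_0}\big[\mathbb 1_{\mathcal X}(x)\,\widetilde\Phi_\alpha(H(x)-\bar y)\big]$$
to accuracy $\epsilon$ over polynomials $H$ of degree at most $D$ with $\|H\|\le A$. This is a convex problem on a Euclidean ball, and the gradients of the integrand have norm at most $KS$. Projected gradient descent solves it using gradient estimates with error $O(\epsilon/A)$, which SQ queries provide within the stated resources.

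*The output.* Let $\hat H$ be the solution and let $g_\alpha=[\hat H]_A$. Clipping does not increase the loss on $\mathcal X$, and the loss of $g_\alpha$ elsewhere is at most $2AK$. Comparing with $H^*$ gives
$$\bar U_\alpha(g_\alpha)\le\bar U_\alpha(\bar f)+3\epsilon\le R(f^*)+4\epsilon.$$
Run this procedure for every grid point, and return the function with the smallest estimated $\bar U_\alpha(g_\alpha)$. Its risk is $R(f^*)+O(\epsilon)$. Rescale $\epsilon$ and apply (1). ∎

## C Learning at Every Penalty

Both results in this appendix use the following inequality.

**Lemma C.1 (Truncated Error Controls Error).** Let $u\in(0,1]$, and let $g$ be a polynomial or a Lipschitz function. Suppose that $\mathbb E_{\mathcal N}(\|\nabla g\|_2-2)_+^2\le\beta$ and $\mathcal N(|g|>u)\le e^{-1/(2u^2)}$. Then
$$\|g\|^2\le66\,\mathbb E_{\mathcal N}\min\{g^2,u^2\}+16\beta.$$

*Proof.* Put $\alpha=\mathcal N(|g|>u)$ and $F=(|g|-u)_+$. Then $\mathbb E\|\nabla F\|_2^2\le8\alpha+2\beta$. Since $F$ vanishes outside a set of measure $\alpha$, Jensen's inequality and Fact 2.4(3) give
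$$\|F\|^2\log(1/\alpha)\le2\,\mathbb E\|\nabla F\|_2^2.$$
Thus $\|F\|^2\le32u^2\alpha+8\beta$. Finish with $u^2\alpha\le\mathbb E\min\{g^2,u^2\}$ and $g^2\le2\min\{g^2,u^2\}+2F^2$. ∎

### C.1 The Optimal Efficient Error

**Theorem C.2.** There is an absolute constant $c_0>0$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold, that $f^*$ is $1$-Lipschitz, that $\mathrm{OPT}\le c_0$, and that $\chi^2(p^*,p_0)\le\rho\le c_0$. Given $\rho$, an algorithm with time and sample complexity $\mathrm{poly}(M)(2d)^{\mathrm{poly}(1/\rho)}$ outputs, with probability $0.9$, a function with target loss $O(\mathrm{OPT}+\rho/\log(1/\rho))$.

*Proof.* We run Huber regression over polynomials that are nearly Lipschitz.

*The feasible set.* Let $\mathcal K$ be the convex set of polynomials $H$ of degree at most $D$ with
$$\|H\|\le4M,\qquad \mathbb E_{\mathcal N}(\|\nabla H\|_2-1)_+^2\le\rho^2.$$
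Let $\varrho=1-\rho^2/4$ and $H^*=\sum_{j\le D}\varrho^j(f^*)^{=j}$. The untruncated sum is the Ornstein–Uhlenbeck smoothing of $f^*$, so it is $1$-Lipschitz. For a suitable $D=O(\rho^{-2}\log(1/\rho))$, Fact 2.4(2) gives
$$\|H^*-f^*\|^2\le1-\varrho+1/D\le\rho^2,\qquad \mathbb E(\|\nabla H^*\|_2-1)_+^2\le\varrho^{2D}\le\rho^2/2.$$
It also gives $\|H^*\|\le1+|\mathbb E_{\mathcal N}f^*|\le1+\sqrt{\mathrm{OPT}}+\mathbb E_{p^*}|y|\le4M$. Hence $H^*\in\mathcal K$.

*The sample.* Call an example *good* if $1/2\le dp^*/dp_0\le2$. By Chebyshev's inequality, the other examples have $p_0$-mass at most $4\rho$. By Cauchy–Schwarz, they have $p^*$-mass at most $6\rho$.

Write $\widehat{\mathbb E}$ for the sample average. With the stated sample size, the following hold together with probability $0.95$:

- **(a)** At least a $1-5\rho$ fraction of the examples is good.
- **(b)** $\widehat{\mathbb E}[\mathbb 1_{\rm good}\Psi\Psi^\top]\preceq3I$.
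- **(c)** $\widehat{\mathbb E}[\mathbb 1_{\rm good}(H^*-y)^2]=O(\mathrm{OPT}+\rho^2)$.
- **(d)** For every $u>0$ and every polynomial $g$ of degree at most $D$,
$$\widehat{\mathbb E}[\mathbb 1_{\rm good}\min\{g^2,u^2\}]\ge\tfrac12\mathbb E_{\mathcal N}\min\{g^2,u^2\}-4\rho u^2.$$

Statement (a) is a Chernoff bound. For (b), the expected matrix is at most $2I$; apply Chebyshev's inequality in Frobenius norm, using the hypercontractive bound $\mathbb E_{\mathcal N}\|\Psi\|_2^4\le9^D(d+1)^{2D}$. Statement (c) is Markov's inequality. For (d), the population bound holds with $3\rho u^2$ in place of $4\rho u^2$, and VC uniform convergence costs another $\rho u^2$.

*The estimator.* Use semidefinite programming to find sample weights $\pi_i\in[0,1]$ with $\widehat{\mathbb E}\pi\ge1-5\rho$ and $\widehat{\mathbb E}[\pi\Psi\Psi^\top]\preceq3I$. They exist by (a) and (b). For $u\in\{1,\log^{-1/2}(1/\rho)\}$, define
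$$\psi_u(r)=\int_0^r[t]_u\,dt,\qquad \mathcal L(H)=\widehat{\mathbb E}[\pi\,\psi_u(H(x)-y)].$$
By convex programming, find $\hat H\in\mathcal K$ with $\mathcal L(\hat H)\le\mathcal L(H^*)+\rho^2$. The Gaussian integral defining $\mathcal K$ can be estimated by sampling, with small failure probability, because $H^*$ satisfies that constraint with slack $\rho^2/2$.

*The error.* Put $e_u^2=\mathrm{OPT}+\rho u^2$, and note that $e_u\ge\rho$. Let $H\in\mathcal K$ and $g=H-H^*$. Since $\psi_u'$ is $1$-Lipschitz and bounded by $u$, every real $r$ satisfies both
$$\psi_u(r+g)-\psi_u(r)\ge\tfrac12\min\{g^2,u^2\}-|r||g|\qquad\text{and}\qquad\psi_u(r+g)-\psi_u(r)\ge-u|g|.$$
Take $r=H^*(x)-y$. Use the first bound on good examples and the second on the rest. Statements (a), (c) and (d), the constraints on $\pi$, and Cauchy–Schwarz give
$$\mathcal L(H)-\mathcal L(H^*)\ge\tfrac14\mathbb E_{\mathcal N}\min\{g^2,u^2\}-C_1(e_u^2+e_u\|g\|)\tag{6}$$
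for an absolute constant $C_1$.

Suppose that $\|g\|=C_2e_u$, where $C_2$ is a large absolute constant. Then $\mathcal N(|g|>u)\le C_2^2e_u^2/u^2$. For small $c_0$, this is at most $e^{-1/(2u^2)}$ in each of two cases:

- $u=1$;
- $u^2=1/\log(1/\rho)$ and $\mathrm{OPT}\le\rho$.

In either case, Lemma C.1 applies with $\beta=4\rho^2$. The right side of (6) is then at least
$$\big((C_2^2-64)/264-C_1(1+C_2)\big)e_u^2>\rho^2.$$
By convexity, $\mathcal L\le\mathcal L(H^*)+\rho^2$ on the whole segment from $H^*$ to $\hat H$. Therefore $\|\hat H-H^*\|<C_2e_u$ in both cases.

*Selection.* Let $\hat H_1$ be the solution for $u=1$ and $\hat H_2$ the other solution. Output $\hat H_2$ if $\|\hat H_1-\hat H_2\|\le3C_2\sqrt\rho$, and $\hat H_1$ otherwise. If $\mathrm{OPT}\le\rho$, the test selects $\hat H_2$. If $\mathrm{OPT}>\rho$, the output is within $O(\sqrt{\mathrm{OPT}})$ of $H^*$ whichever is selected. In both cases,
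$$\|\hat f-f^*\|^2=O\big(\mathrm{OPT}+\rho/\log(1/\rho)\big).$$
The theorem follows from $\mathbb E_{p^*}\ell_{\hat f}\le2\,\mathrm{OPT}+2\|\hat f-f^*\|^2$. ∎

### C.2 Unlimited Computation

**Proposition C.3.** Suppose that Assumption 2.1 holds, that $f^*\in\mathcal F_k$, and that $\mathrm{OPT}+\epsilon\le1/8$. Then $\mathrm{poly}(d,k,1/\epsilon,1/\nu)$ samples suffice to find a network with target loss $O(\mathrm{OPT}+\epsilon)$, with probability $0.9$.

*Proof.* Let $\bar R\le R$ be the risk for the truncated loss $\min\{\ell_f,1\}$. By Fact 2.3, both $\bar R$ and its empirical version are minima of averages over $\eta\in[-2\nu,1]$. Each integrand ranges over an interval of length at most $1+1/(2\nu)$. The class $\mathcal F_k$ has pseudodimension $O(kd\log(kd))$ [BHLM19]. By uniform convergence, an empirical minimizer $\hat f\in\mathcal F_k$ satisfies $\bar R(\hat f)\le R(f^*)+\epsilon$.

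As in (1), this gives $\mathbb E_{p^*}\min\{\ell_{\hat f},1\}\le\mathrm{OPT}+\epsilon$. So the $2$-Lipschitz function $g=\hat f-f^*$ satisfies
$$\mathbb E_{\mathcal N}\min\{g^2,1\}\le4(\mathrm{OPT}+\epsilon)\le1/2.$$
Lemma C.1 with $u=1$ and $\beta=0$ gives $\|g\|^2=O(\mathrm{OPT}+\epsilon)$, and the claim follows. ∎

## D Proof of Corollary 3.7

*The target.* Let $f^*$ be any risk minimizer. Then $R(f^*)\le R(f_{b,V})\le2s^2$, so $\mathbb E_{p_0}\ell_{f^*}\le\nu$. Fact 2.3 gives
$$\frac{dp^*}{dp_0}=1+\frac{\ell_{f^*}-\mathbb E_{p_0}\ell_{f^*}}{2\nu}\ge\frac12,\qquad R(f^*)=\mathbb E_{p_0}\ell_{f^*}+\nu\chi^2(p^*,p_0).$$
Hence $\chi^2(p^*,p_0)\le1$ and $\mathrm{OPT}=R(f^*)+\nu\chi^2(p^*,p_0)\le4s^2$. The $x$-marginal of $p^*$ is at least $\lambda\mathcal N/2\ge\mathcal N/4$, which proves the margin condition.

Under $P^\omega$, the coordinate $x_0$ has density at most $2\varphi$. Conditionally on $(x_0,y)$, the vector $x'$ has independent centered subgaussian coordinates in an orthonormal basis extending $V$. Since $p_0\le G+2P^\omega$, the reference covariates are subgaussian. The same holds for the target, because Cauchy–Schwarz gives $p^*(A)\le\sqrt{2p_0(A)}$ for every event $A$.

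*The lower bound.* Let $\hat f$ be the output produced from null answers, as in Section 3.4. Under $p_\varnothing$, the event $x_0\ge4$ has probability $\Omega(1)$. Given any such $x$, the label is equally likely to lie in $J$ or in $g_1(x_0)+J$, and these sets are at distance at least $1$. Therefore $\mathbb E_{p_\varnothing}\min\{\ell_{\hat f},1\}=\Omega(1)$.

Apply Lemma 3.6 to the algorithm's queries and to the additional query $\min\{\ell_{\hat f},1\}$. With probability $1-o(1)$, the actual output is $\hat f$ and $\mathbb E_{p_0}\ell_{\hat f}=\Omega(1)$. Finally, $R(\hat f)\ge\mathbb E_{p_0}\ell_{\hat f}$ and $\mathbb E_{p^*}\ell_{\hat f}\ge\frac12\mathbb E_{p_0}\ell_{\hat f}$. Averaging and fixing $(b,V)$ completes the proof. ∎
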